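\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\tilde O}
\newcommand{\e}{\mathrm e}

\begin{document}

\title{Optimal two-stage group testing in the linear regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error two-stage group testing at a fixed prevalence $p$. For conservative testing, where each defective item must be confirmed individually, we give the exact optimum for every $p$. An optimal first stage needs at most two pool sizes, which are consecutive, and for most small $p$ one size is not enough. For unrestricted two-stage testing, we find the optimal number of tests per item up to an error $O(p^{2+\gamma}\ln^3(1/p))$ as $p\to0$, where $\gamma\approx0.0408$. Earlier lower bounds fall short by at least order $p^{1+\gamma}$. We also show that random doubly constant designs are not optimal for small $p$: they miss the optimum by $p^{2+\gamma+o(1)}$, and an optimal design must contain many short cycles.
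\end{abstract}

\section{Introduction}

\subsection{Group testing}

Among $n$ items, some are defective. A test on a pool of items is positive if the pool contains a defective item, and negative otherwise. \emph{Group testing}, which began with Dorfman \cite{dorfman}, asks how few tests are needed to classify all the items; see \cite{survey} for background.

We work in the \emph{linear regime}. Items are defective independently with a fixed probability $p=1-q\in(0,1)$, and $n$ is large. No errors are allowed, and the cost is the expected number of tests $\E T$.

\subsection{Two-stage testing}

A two-stage algorithm starts with a \emph{design} of $T_1$ tests, performed in parallel. An item in a negative test is a \emph{definite nondefective} (DND). An item in a positive test whose other members are all DNDs is a \emph{definite defective} (DD). The second stage has two versions.
\begin{description}
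\item[Conservative testing] individually tests every item that is not a DND.
\item[Non-conservative testing] individually tests every item that is neither a DND nor a DD.
\end{description}
The second version is as good as any zero-error second stage. Indeed, let $P$ be the set of non-DNDs, and let $i\in P$ not be a DD. Both $P$ and $P\setminus\{i\}$ are then possible defective sets, and only a test meeting $P$ in exactly $\{i\}$ separates them.

Write $\tau_c(p)$ and $\tau(p)$ for the infimum of $\E T/n$ over all $n$ and all designs, in the conservative and non-conservative cases respectively. By subadditivity these are also the limiting optima as $n\to\infty$. A random design is a mixture of deterministic ones, so it cannot do better.

Aldridge \cite{aldridge} proved lower bounds on both quantities. For conservative testing he found that the \emph{doubly constant} design, with $r$ tests per item and $s$ items per test (see also \cite{broder,tan}), comes very close to his bound, though a gap remains.

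The other closest work is by M\'ezard and Toninelli \cite{mt}. Sharpening results of Berger and Levenshtein \cite{bl}, they proved that $\tau(p)\sim p\ln(1/p)/(\ln2)^2$ as $p\to0$, and that the next term is $O(p)$. Their Lemmas 1 and 2 bound the cost item by item, and these lemmas already contain the lower bound we need for conservative testing, as a minimum over all lists of pool sizes. The non-conservative cost of locally tree-like random designs was computed by M\'ezard, Tarzia and Toninelli \cite{mtt}, who also consider how to choose such designs at fixed $p$; see also \cite{lin}.

The lower bounds in \cite{aldridge,mt} do not account for defective items that fail to be DDs because a nondefective neighbour has not been cleared. Controlling this effect for arbitrary designs is the main task of this paper.

\subsection{Main results}

Throughout, we write
\[ L=\ln\frac1p,\qquad b=\ln 2,\qquad \rho=\log_2\frac{b^2}p,\qquad A_0=\frac p{b^2}\Big(1+\ln\frac{b^2}p\Big), \]
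and $\|\rho\|$ for the distance from $\rho$ to the nearest integer.

\begin{theorem}\label{main1}
For every $p\in(0,1)$ we have $\tau_c(p)=p+A(p)$, where
\[ A(p)=\min_{s\ge2,\ 0\le m\le r}\Big\{\frac{r-m}s+\frac m{s+1}+q(1-q^{s-1})^{r-m}(1-q^s)^m\Big\} \]
and $r,s,m$ are integers. As $p\to0$,
\begin{equation}\label{expansion}
A(p)=A_0+(1-\ln2)\,\|\rho\|^2\,\frac pL+O\Big(\frac p{L^2}\Big).
\end{equation}
The best doubly constant design is within $O(p^3L^2)$ of $\tau_c(p)$. However, the set of $p\le P$ at which it attains $\tau_c(p)$ has measure $O(P/\ln(1/P))$ as $P\to0$.
\end{theorem}

This closes the gap in \cite[Theorem 6]{aldridge} at every prevalence. For small $p$, the best bound there is $p+A_0+O(p^2L^2)$, which misses the oscillating term in \eqref{expansion}. What Theorem \ref{main1} adds to \cite{mt} is the solution of the minimisation over lists, and its consequences.

For non-conservative testing, the cost per item of the best tree-like doubly constant design is \cite{mtt}
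\[ B(p)=\inf_{r\ge1,\ s\ge2}\Big\{\frac rs+qx^r+p\big(1-q^{s-1}(1-x^{r-1})^{s-1}\big)^r\Big\},\qquad x=1-q^{s-1}. \]
Define
\[ c_*=\tfrac12\e^{-2/\ln2}\approx0.0279,\qquad \gamma=-\log_2(1-c_*)\approx0.0408 . \]
A \emph{triangle} in a design is a $6$-cycle in its item--test incidence graph.

\begin{theorem}\label{main2}
There are constants $C,p_0>0$ such that, for all $p<p_0$,
\[ B(p)-Cp^{2+\gamma}L^3\ \le\ \tau(p)\ \le\ B(p)-C^{-1}p^{2+\gamma}L . \]
Any sequence of designs with $\E T/n\to\tau(p)$ eventually has at least $C^{-1}nL/p$ triangles. Moreover $B(p)=A(p)+\Theta(p^{1+\gamma})$, so
\[ \tau_c(p)-\tau(p)=p-\Theta(p^{1+\gamma}), \]
and $\tau(p)$ also has the expansion \eqref{expansion}.
\end{theorem}

The lower bounds on $\tau(p)$ in \cite{aldridge,mt} are at most $A(p)+O(p^2L^2)$, so Theorem \ref{main2} reduces the error by a factor $p^{1-o(1)}$. It also shows that no algorithm can be optimal if its first stage is a random design with fixed bounded degrees, since such designs have $o(n)$ triangles. We do not determine the power of $L$ in the error, and we have not made $p_0$ explicit.

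\section{A numerical example}

Take $p=0.1$. By Lemma \ref{balance} below, only pools of size at most $10$ matter, so evaluating $A(p)$ is a short finite calculation. The optimal conservative design puts each item in one pool of size $6$ and one of size $7$.

\begin{center}
\begin{tabular}{lc}
\hline
& Tests per item\\ \hline
Dorfman's algorithm, $s=4$ & 0.5939\\
Best doubly constant design, $r=2$, $s=7$ & 0.5833\\
Optimum, pool sizes $6$ and $7$ & 0.5822\\
Lower bound of \cite[Theorem 6]{aldridge} & 0.5803\\ \hline
\end{tabular}
\end{center}

\section{Choosing the pool sizes}\label{sizes}

Put $x(w)=1-q^{w-1}$. For a list of pool sizes, define
\[ F(w_1,\dots,w_r)=\sum_{j=1}^r\frac1{w_j}+q\prod_{j=1}^rx(w_j). \]
The empty list has value $q$.

\subsection{All prevalences}

\begin{lemma}\label{balance}
The function $F$ attains its minimum over finite lists of positive integers. The entries of any minimiser lie in $[2,1/p]$ and differ by at most $1$. Hence $\min F=A(p)$.
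\end{lemma}

\begin{proof}
Deleting an entry $w$ changes $F$ by at most $q^w-1/w$, which is negative for large $w$. So we may bound the entries, and then $F\le q$ bounds the length. Thus a minimiser exists. It has no entry $1$, as that would give $F\ge1$.

Let $v$ be an entry of a minimiser, and let $K_v$ be $q$ times the product of $x(w)$ over the other entries. Neither deleting $v$ nor lowering it by $1$ helps, so
\begin{equation}\label{local}
K_vq^{v-1}\ge\frac1v,\qquad K_v\,pq^{v-2}\le\frac1{v(v-1)} .
\end{equation}
Together these give $p(v-1)\le q$, that is, $v\le1/p$.

Suppose there is another entry $u\le v-2$, and write $K_v=Kx(u)$, where $K\le q$. The first inequality in \eqref{local} gives $1\le(u-1)pvq^v\le(u-1)/\e$, so $u\ge4$. Replacing $(u,v)$ by $(u+1,v-1)$ does not help either, so
\[ \frac1{u(u+1)}-\frac1{v(v-1)}\le Kp\,(q^{u-1}-q^{v-2}). \]
Bounding $Kp$ by \eqref{local} and rearranging, we get
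\[ \sum_{k=u+1}^{v-1}2k\le\frac{u(u+1)q^u}{x(u)}\sum_{k=u+1}^{v-1}pq^{-k}. \]
The sequence $kq^k$ is nondecreasing for $k\le1/p$. Therefore $2(u+1)q^{u+1}/p\le u(u+1)q^u/x(u)$. With the AM--GM inequality, this gives
\[ u\ge2(q+q^2+\dots+q^{u-1})\ge2(u-1)q^{u/2}. \]
But $q\ge(u+1)/(u+2)$. So the right side exceeds $4.1$ when $u=4$, exceeds $5.4$ when $u=5$, and exceeds $2(u-1)\e^{-1/2}>u$ when $u\ge6$. This is a contradiction.
\end{proof}

\subsection{Small prevalences}

In all asymptotic statements, $p$ is sufficiently small, and implied constants do not depend on $p$, $n$ or the design. The notation $\tO$ also hides a fixed power of $L$. Set
\[ \eta=p^{\gamma/4},\qquad W=L^2/p . \]

Define the \emph{weight} of a real pool size $w>1$ to be $a=-\ln x(w)$. The size of weight $a$ is
\[ w(a)=1+\frac{z(a)}{-\ln q},\qquad\text{where } z(a)=-\ln(1-\e^{-a}). \]
With $\phi=1/w$, we have $F=\sum_j\phi(a_j)+q\exp(-\sum_ja_j)$.

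Near $a=b$, the function $\phi/p$ and its first two derivatives are within $O(p)$ of those of $1/z$. At $b$, the function $1/z$ has first derivative $1/b^2$ and second derivative $2(1-b)/b^3>1$. So we can fix a closed interval $I$ about $b$ on which $\phi''\ge p$ and $1/2\le pw(a)\le1$. Put
\begin{align*}
F_r(a)&=r\phi(a)+q\e^{-ra}, & c_r(a)&=\big(q(1-\e^{-(r-1)a})\big)^{w(a)-1},\\
D_r(a)&=(1-c_r(a))^r, & G_r(a)&=F_r(a)+pD_r(a).
\end{align*}
When $w(a)=s$, the value $G_r(a)$ is the expression in the definition of $B(p)$. For $a,a_1,\dots,a_r\in I$, convexity gives
\begin{equation}\label{tangent}
F\ge F_r(a)+\frac{F_r'(a)}r\sum_j(a_j-a)+\frac p2\sum_j(a_j-a)^2 .
\end{equation}

Let $\psi(a)=1/z(a)-a/b^2$. The function $\ln y\ln(1-y)$ on $(0,1)$ has its maximum $b^2$ only at $y=1/2$. So $\psi\ge0$, and $\psi(a)$ is small only when $a$ is near $0$ or $b$. Also
\[ \psi(a)=\frac{1-b}{b^3}(a-b)^2+O(|a-b|^3)\quad\text{near } b. \]
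If $F=O(pL)$, then each $1/w_j$ is $O(pL)$, so $1/w_j=(1+O(pL))\,p/z(a_j)$. Hence, for such lists,
\begin{equation}\label{split}
F=A_0+p\sum_j\psi(a_j)+\frac p{b^2}(y+\e^{-y}-1)+O(p^2L^2),\qquad y=\sum_ja_j-b\rho .
\end{equation}

\begin{lemma}\label{regular}
Let $r=\rho+O(1)$ be an integer, and let $\alpha_r$ and $\beta_r$ minimise $F_r$ and $G_r$ on $I$. Then:
\begin{enumerate}
\item $\alpha_r=b\rho/r+O(L^{-2})$ and $F_r(\alpha_r)=A_0+(1-b)(r-\rho)^2p/L+O(p/L^2)$.
\item If $a=\alpha_r+O(L^{-2})$, then $a=b+O(1/L)$, $\e^{-ra}=(1+O(1/L))p/b^2$, $c_r(a)=c_*+O(1/L)$ and $D_r(a)=\Theta(p^\gamma)$.
\item $\beta_r=\alpha_r+O(\eta^2)$ and $F_r'(\alpha_r)=G_r'(\beta_r)=0$.
\item $A\le F_r(\alpha_r)+O(p^3L^2)$ and $B\le G_r(\beta_r)+O(p^3L^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a=(b\rho+y)/r$ with $|y|\le1$, we have $F_r'(a)/r=(p/b^2)(1-\e^{-y}+O(1/L))$. This vanishes at some $y=O(1/L)$, which locates $\alpha_r$. Substituting into \eqref{split} gives part 1.

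In part 2, the first two claims follow from part 1. They give $(w(a)-1)\e^{-(r-1)a}=2/b+O(1/L)$ and $q^{w(a)-1}=1/2+O(1/L)$, and the other two claims follow.

Since $G_r(\beta_r)\le G_r(\alpha_r)$, strong convexity gives $\frac p2(\beta_r-\alpha_r)^2\le pD_r(\alpha_r)$. This proves part 3.

In the range of part 2, we have $(\ln c_r)'=O(L)$ and $(\ln c_r)''=O(L^2)$. So $F_r''$ and $G_r''$ are $O(pL^2)$ there. Rounding a pool size to an integer moves its weight by $O(p)$, which proves part 4.
\end{proof}

\begin{lemma}\label{stable}
There is a constant $K\ge1$ with the following property. Let $\mathcal R$ be the set of integers $r$ with $|r-\rho|\le K$. Every list of positive integers at most $W$ with $F\le A+p\eta^2$ has length $r\in\mathcal R$, has all weights equal to $\alpha_r+O(\eta)$, and satisfies $F\ge F_r(\alpha_r)$.
\end{lemma}

\begin{proof}
Lemma \ref{regular} gives $A\le A_0+O(p/L)$. So in \eqref{split} we have $\sum_j\psi(a_j)=O(1/L)$ and $y=o(1)$. Each weight is therefore $o(1)$ or $b+o(1)$.

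Suppose $a_j=o(1)$. Deleting $w_j$ changes $F$ by $-1/w_j+O(pa_j)$, and $pa_jw_j=O(a_jz(a_j))=o(1)$. So $F$ falls by at least $1/(2W)>p\eta^2$, contradicting $\min F=A$.

Thus all weights are $b+o(1)$. It follows that $r\sim\rho$ and $\sum_j(a_j-b)^2=O(1/L)$. By Cauchy--Schwarz, $\sum_ja_j=rb+O(1)$, so $r=\rho+O(1)$. The other claims follow from \eqref{tangent} with $a=\alpha_r$ and Lemma \ref{regular}(4).
\end{proof}

Apply Lemma \ref{stable} to a minimiser of $F$. With Lemma \ref{regular}, this gives
\[ A=\min_{r\in\mathcal R}F_r(\alpha_r)+O(p^3L^2). \]
This proves \eqref{expansion}, and shows that some constant list comes within $O(p^3L^2)$ of $A$. Writing $B^*=\min_{r\in\mathcal R}G_r(\beta_r)$, we also get
\begin{equation}\label{Bstar}
B\le B^*+O(p^3L^2),\qquad B^*\le A+O(p^{1+\gamma}).
\end{equation}

A pair $(r,s)$ with $r/s+qx(s)^r\le A+p\eta^2$ has $r\le s\le W$, since $s>W$ would give $x(s)^r\ge1-sq^{s-1}\ge1/2$. So the infimum $B$ is attained, at a pair covered by Lemma \ref{stable}. Lemma \ref{regular}(2) and \eqref{Bstar} now give
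\begin{equation}\label{BA}
B=A+\Theta(p^{1+\gamma}).
\end{equation}

\begin{lemma}\label{rare}
The set of $p\le P$ for which a constant list minimises $F$ has measure $O(P/\ln(1/P))$.
\end{lemma}

\begin{proof}
Consider $p\in[P/2,P]$. By Lemma \ref{stable}, a constant minimiser has length $r=\log_2(1/P)+O(1)$ and entries $s=\Theta(1/P)$. This leaves $O(1/P)$ pairs $(r,s)$. Raising or lowering one entry does not help, so
\[ \frac1{s(s+1)}\le pq^sx(s)^{r-1}\le\frac1{s(s-1)} . \]
The logarithm of the middle term is thus confined to an interval of length $O(P)$. Its derivative in $p$ is $\Theta(P^{-1}\ln(1/P))$ throughout $[P/2,P]$. Each pair therefore accounts for measure $O(P^2/\ln(1/P))$. Now sum over pairs and over dyadic intervals.
\end{proof}

\section{Algorithms for two-stage testing}

An item is \emph{hidden} if each test containing it has another defective member. A nondefective item fails to be a DND exactly when it is hidden. A test through a defective item $i$ is \emph{clean} if all its other members are DNDs. So $i$ is a DD exactly when one of its tests is clean.

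We use Harris's inequality \cite{harris}: increasing functions of independent variables have nonnegative covariance. We also use the following known bound; see \cite{bk} for a more general form. The covariance of two events means that of their indicators.

\begin{lemma}\label{assoc}
If the events $E_1,\dots,E_m$ are all increasing or all decreasing, then
\[ \PP(\text{no $E_j$ occurs})\le\prod_j(1-\PP(E_j))+\sum_{j<k}\Cov(E_j,E_k). \]
\end{lemma}

\begin{proof}
Let $U=\prod_{j<m}(1-1_{E_j})$. The function $U+\sum_{j<m}1_{E_j}$ is nondecreasing in the indicators. So Harris's inequality gives $\Cov(U,1-1_{E_m})\le\sum_{j<m}\Cov(E_j,E_m)$. Now use induction.
\end{proof}

\subsection{Grid first stage}

Arrange the items in $w_1\times\dots\times w_r$ grids, and test every axis-parallel line. Grid designs of this kind are classical; see \cite{bms}.

\begin{theorem}\label{grid}
If $w_1\cdots w_r$ divides $n$, then conservative testing with a grid first stage has $\E T=n(p+F(w_1,\dots,w_r))$.
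\end{theorem}

\begin{proof}
We have $T_1=n\sum_j1/w_j$. The lines through an item meet nowhere else, so the item is hidden with probability $\prod_jx(w_j)$. It is retested if it is defective, or nondefective and hidden.
\end{proof}

\subsection{Array first stage}

An \emph{array} consists of $s^2$ items labelled by the triples $(k_1,k_2,k_3)\in\mathbb Z_s^3$ with sum zero. Its $3s$ tests are the \emph{lines} obtained by fixing one coordinate.

Let $(r,s)$ attain $B(p)$, and let $s^2$ divide $n$. The design has $\lfloor r/3\rfloor$ rounds that each partition the items into arrays, and $r-3\lfloor r/3\rfloor$ rounds that each partition them into single pools of size $s$. All partitions and labellings are independent and uniformly random.

This design has the same degrees as the tree-like one. Its triangles make the uncleared items in a test positively correlated, so that the test is more often clean.

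\begin{theorem}\label{array}
Non-conservative testing with an array first stage has
\[ \limsup_{n\to\infty}\frac{\E T}n\le B(p)-\Omega(p^{2+\gamma}L). \]
\end{theorem}

\begin{proof}
Call the arrays and single pools \emph{blocks}, and fix an item $i$. As $n\to\infty$, the ball of radius $4$ about $i$ in the item--block incidence graph is a tree with probability tending to $1$. Assume that it is, and write $x=x(s)$. Then $i$ is hidden with probability $x^r$.

Now let $i$ be defective. Whether its tests are clean is independent between blocks. A single pool is clean with probability $c=q^{s-1}(1-x^{r-1})^{s-1}$. We will show that in an array,
\begin{equation}\label{gain}
\PP(\text{no line through $i$ is clean})\le(1-c)^3-\Omega(p).
\end{equation}
It follows that $i$ fails to be a DD with probability at most $(1-c)^r(1-\Omega(pL))$. Since $(1-c)^r=\Theta(p^\gamma)$, this proves the theorem.

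Take $i=(0,0,0)$. Let $c_1$ be the probability that one given line through $i$ is clean, and $c_2$ the probability that two given lines are. Each other item of the array is hidden in all its $r-3$ outside tests with probability $\pi=x^{r-3}$, independently of everything else in the array. By Section \ref{sizes}, as $p\to0$,
\[ x\to\tfrac12,\qquad sp\to b,\qquad c\to c_*,\qquad s\pi\to4\mu,\qquad\text{where }\mu=2/b . \]
Let $V_j(k)$ indicate that the line $k_j=k$ is positive. Then
\begin{align*}
c_1&=q^{s-1}\,\E(1-\pi)^{N_1}, & N_1&=\sum_{k\ne0}V_2(k)V_3(-k),\\
c_2&=q^{2(s-1)}\,\E(1-\pi)^{N_2}, & N_2&=\sum_{k\ne0}\big(V_1(k)+V_2(k)\big)V_3(-k).
\end{align*}
In the first row we condition on the line $k_1=0$ having no defective other than $i$. In the second we condition likewise on both $k_1=0$ and $k_2=0$. Call the items off the conditioned lines \emph{free}.

Let $N$ be $N_1$ or $N_2$. Changing one item changes $N$ by at most $4$. So its Doob martingale has at most $s^2$ increments, each bounded by $4$ and of conditional variance at most $16p$. Using $\e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\E\exp(\pm(N-\E N)/\sqrt s)\le\e^{16ps}=O(1)$. Taylor expansion then gives
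\begin{equation}\label{cumulant}
\ln\E(1-\pi)^N=\E N\,\ln(1-\pi)+\tfrac12\pi^2\Var N+o(p).
\end{equation}

In each summand, the two factors depend on disjoint sets of free items. So
\[ \E N_1=(s-1)x^2,\qquad \E N_2=2(s-1)x(x-pq^{s-2}). \]
The summands of $N_1$ have variance $x^2(1-x^2)\to3/16$, and those of $N_2$ have variance tending to $1/2$.

Two distinct summands $f,g$ share only a bounded set $J$ of free items. Conditioning on $J$ gives
\[ \Cov(f,g)=p\sum_{l\in J}\partial_lf\,\partial_lg+O(p^2), \]
where $\partial_lf$ is the change in the conditional mean of $f$ when $l$, rather than no item of $J$, is defective.

For $N_1$ there are two shared items, and each $\partial_l$ tends to $1/4$. So the covariance is $(1/8+o(1))p$.

For $N_2$, consider summands $k,k'$ with $k'\ne2k$ and $k\ne2k'$. They share six items, each lying on exactly one line of each summand. Here $\partial_l\to1/4$ on lines in directions $1$ and $2$, and $\partial_l\to1/2$ in direction $3$. Two of the six items are crossings of directions $1$ and $2$, and the other four involve direction $3$. So the covariance is $(2/16+4/8+o(1))p$. The $O(s)$ excluded pairs contribute $O(1)$ in total. Hence
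\[ \Var N_1=\frac{3s}{16}+\frac{s^2p}8+o(s),\qquad \Var N_2=\frac s2+\frac{5s^2p}8+o(s). \]

Since $c=q^{s-1}(1-\pi x^2)^{s-1}$, direct expansion gives
\[ \ln(c/q^{s-1})=(s-1)x^2\ln(1-\pi)+\tfrac12\pi^2\cdot\tfrac{3s}{16}+o(p). \]
Comparing with \eqref{cumulant}, we find
\begin{align*}
\ln(c_1/c)&=\tfrac1{16}\pi^2s^2p+o(p)=\mu^2p+o(p),\\
\ln(c_2/c_1^2)&=\tfrac12sp\pi+\tfrac1{16}\pi^2(s+3s^2p)+o(p)=(b+b^{-1}+3)\mu^2p+o(p).
\end{align*}
Being clean is a decreasing event. By Lemma \ref{assoc} and symmetry, the left side of \eqref{gain} is at most
\[ (1-c_1)^3+3(c_2-c_1^2)=(1-c)^3-3c_*\mu^2p\,\big[(1-c_*)^2-(b+b^{-1}+3)c_*+o(1)\big]. \]
The bracket tends to approximately $0.80$, which proves \eqref{gain}.
\end{proof}

\section{Lower bounds}

Fix a design, and let $w_t\ge1$ be the size of test $t$. Write $x_t=x(w_t)$ and $h_i=\prod_{t\ni i}x_t$. Let $F_i$ be the value of $F$ on the sizes of the tests through $i$, and let $H_i$ be the event that $i$ is hidden. As in \cite{mt}, we share the cost of each test among its members, setting
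\[ U_i=\sum_{t\ni i}\frac1{w_t}+q\,\PP(H_i). \]
Harris's inequality gives $\PP(H_i)\ge h_i$, so
\begin{equation}\label{item}
U_i\ge F_i\ge A .
\end{equation}

\subsection{Lower bound for conservative two-stage testing}

\begin{proof}[Proof of Theorem \ref{main1}]
Conservative testing has $\E T=\sum_i(U_i+p)$, which is at least $n(p+A)$ by \eqref{item}. Theorem \ref{grid} attains this value. The doubly constant design has limiting cost $p+F(s,\dots,s)$ per item \cite[Theorem 4]{aldridge}, so the remaining claims were proved in Section \ref{sizes}.
\end{proof}

\subsection{Lower bound for non-conservative two-stage testing}

\begin{theorem}\label{lower}
For sufficiently small $p$, every design with $n$ items and $N_\triangle$ triangles has non-conservative cost
\[ \E T\ge nB(p)-O(np^3L^2)-O\big(p^{3+\gamma}\min\{N_\triangle,\ nL^3/p\}\big). \]
\end{theorem}

The idea is as follows. Irregular pool sizes and large overlaps between tests raise $\sum_iU_i$. They can also create more DDs, but once the first-order terms have cancelled, this saving is smaller by a power of $p$. Only the effect of triangles remains.

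\begin{proof}
We may assume $T_1\le n$.

\medskip\noindent\textbf{Step 1: removing huge tests.}
Call a test \emph{huge} if its size exceeds $W$. Delete the huge tests, and add an individual test for each item in more than $p^{-10}$ of the remaining tests. This adds at most $nWp^{10}\le np^8$ tests and creates no triangles.

Let $Y$ be the set of items that received no new test and lie in a huge test with at most one defective. Then
\[ \E|Y|\le n\max_{w>W}w(q^w+wpq^{w-1})\le np^{20}. \]
An item that is no longer classified either lies in $Y$, or was a DD through a remaining test that meets $Y$. A test certifies at most one DD, so there are at most $(1+p^{-10})|Y|$ such items. The cost rises by $O(np^8)$, so we may assume that all tests have size at most $W$.

Let $d_i$ be the probability that $i$ is not a DD, given that it is defective. Then $\E T=\sum_i(U_i+pd_i)$.

\medskip\noindent\textbf{Step 2: the cost of irregularity.}
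Call $i$ \emph{good} if $U_i\le A+p\eta^2$, and \emph{bad} otherwise. Call a test \emph{live} if it contains a good item.

By Lemmas \ref{regular} and \ref{stable}, a good item $i$ lies in $r\in\mathcal R$ tests, each of weight $a_t=\beta_r+O(\eta)$. So live tests have $x_t=1/2+o(1)$ and $1/2\le pw_t\le1$. Also $h_i=\Theta(p)$, and by \eqref{item},
\[ \PP(H_i)=(1+\sigma_i)h_i,\qquad 0\le\sigma_i=O(\eta^2). \]
The values $\beta_r$ for different $r\in\mathcal R$ are $\Omega(1/L)$ apart. Hence all good items in a live test $t$ have the same degree $r$, and we may define $\delta_t=a_t-\beta_r$. Below, $r$ always denotes the degree belonging to the good item or live test in question.

For good $i$, put
\[ \Delta_i=\sum_{t\ni i}\delta_t,\qquad \epsilon_i=\sigma_i+\sum_{t\ni i}\delta_t^2 . \]
For bad $i$, put $\Delta_i=0$ and $\epsilon_i=1$. We measure the irregularity of the design by
\[ \mathcal E=\sum_{t\text{ live}}\ \sum_{i\in t}\epsilon_i . \]

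For good $i$, inequality \eqref{tangent} gives $U_i\ge F_r(\beta_r)+F_r'(\beta_r)\Delta_i/r+\Omega(p\epsilon_i)$.

A bad item in $m$ live tests has $U_i\ge\max\{A+p\eta^2,pm\}$. Since $B^*\le A+O(p\eta^4)$ and $B^*=O(pL)$, this is at least $B^*+\Omega(p\eta^2m/L)$. Summing over all items,
\begin{equation}\label{base}
\sum_iU_i\ge\sum_{i\text{ good}}\Big(F_r(\beta_r)+\frac{F_r'(\beta_r)}r\Delta_i\Big)+\sum_{i\text{ bad}}B^*+\Omega\Big(\frac{p\eta^2\mathcal E}L\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: overlaps.}
For good $j$, let $S_j$ be the set of other items that share at least two tests with $j$. We claim that, for distinct tests $u,v\ni j$,
\begin{gather}
p(|u\cap v|-1)=O(\sigma_j),\qquad p|S_j|=\tO(\sigma_j),\label{over1}\\
p\sum_{k\in S_j}\ \prod_{t\ni j,k}x_t^{-1}=\tO(\sigma_j).\label{over2}
\end{gather}

The probability that both $u$ and $v$ contain a defective other than $j$ is
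\[ x_ux_v+(1-x_u)(1-x_v)\big(q^{1-|u\cap v|}-1\big). \]
Applying Harris's inequality to this event and to the other tests through $j$ gives the first part of \eqref{over1}. Summing over $u,v$ gives the second.

For \eqref{over2}, let $x_t'$ be the probability that $t\setminus(S_j\cup\{j\})$ contains a defective. Then $x_t-p|S_j|\le x_t'\le x_t$. These sets are disjoint for $t\ni j$. Keeping only the outcomes with at most one defective in $S_j$, we get
\[ (1+\sigma_j)h_j\ge q^{|S_j|}\prod_{t\ni j}x_t'\ \Big(1+p\sum_{k\in S_j}\prod_{t\ni j,k}x_t^{-1}\Big). \]
By \eqref{over1}, the factor before the parentheses is at least $(1-\tO(\sigma_j))h_j$. This proves \eqref{over2}.

\medskip\noindent\textbf{Step 4: events that keep an item uncleared.}
For a live test $u$, let $\theta_u$ be $p$ times its number of bad items. Put $\zeta_j=p|S_j|+\sum_{u\ni j}\theta_u$ for good $j$, and $\zeta_j=0$ for bad $j$. For a live test $t$, put
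\[ e_t=p\sum_{j\in t}(\epsilon_j+\zeta_j). \]
Then $\theta_t\le e_t$ and $\delta_t^2=O(e_t)$. Using \eqref{over1} and $\sum_uw_u\theta_u\le\mathcal E$, we also have
\begin{equation}\label{sume}
\sum_te_t=\tO(p\mathcal E).
\end{equation}

Call $j$ \emph{usable} if it is good and $\zeta_j\le1/10$. For usable $j$ and $u\ni j$, let $u^j$ be the set of good items of $u$ that lie in no other test through $j$. For fixed $j$ these sets are disjoint. The set $u^j$ contains a defective with probability between $x_u-\zeta_j\ge1/3$ and $x_u$.

For $t\ni j$, let $E_{jt}$ be the event that $u^j$ contains a defective for every $u\ni j$ other than $t$. This event is increasing, depends only on items outside $t$, and satisfies
\begin{equation}\label{witness}
(1-3r\zeta_j)\,h_j/x_t\le\PP(E_{jt})\le h_j/x_t=O(p).
\end{equation}
Let $\Gamma_t$ be the sum of $\Cov(E_{jt},E_{kt})\ge0$ over pairs of distinct usable items $j,k\in t$. We claim that
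\begin{equation}\label{sumG}
\sum_t\Gamma_t\le O\big(p^3\min\{N_\triangle,nL^3/p\}\big)+\tO(p\mathcal E).
\end{equation}

Suppose $E$ requires a defective in each of some disjoint sets, each of which contains one with probability at least $1/3$. Let $E'$ be another event of this type, and let $J$ be the set of items used by both. Given the states in $J$, with $N$ defectives among them, the events are independent. Their conditional probabilities are at most $3^N\PP(E)$ and $3^N\PP(E')$. Averaging,
\begin{equation}\label{pair}
\PP(E\cap E')\le(1+8p)^{|J|}\,\PP(E)\PP(E').
\end{equation}
For distinct tests $u,v$, let $M_{uv}$ be the number of good items in $u\cap v$. By \eqref{over1}, $pM_{uv}=O(\eta^2)$. So if $E$ and $E'$ are built from two disjoint families of $O(L)$ tests, using only good items, then $p|J|=o(1)$.

If $k\in S_j$, drop from $E_{jt}$ the conditions for tests that contain $k$. Then \eqref{pair} gives
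\[ \PP(E_{jt}\cap E_{kt})=O(p^2)\prod_{u\ni j,k}x_u^{-1}. \]
By \eqref{over2}, such pairs contribute $\tO(p\mathcal E)$ to $\sum_t\Gamma_t$.

If $k\notin S_j$, then \eqref{pair} applies directly and gives $\Cov(E_{jt},E_{kt})=O(p^3|J|)$. Each $l\in J$ determines a triangle with test $t$ and items $j,k,l$. So these pairs contribute $O(p^3Z)$, where $Z\le N_\triangle$ counts the triangles whose three items are good.

To bound $Z$ in general, put $Q_t=\sum_{v\ne t}M_{tv}^2$. Since $\sum_{u\ne t}M_{tu}=O(L/p)$,
\[ Z\le\sum_{t,u,v\text{ distinct}}M_{tu}M_{tv}M_{uv}\le\sum_{t\ne u}M_{tu}\frac{Q_t+Q_u}2=O(L/p)\sum_tQ_t . \]
By \eqref{over1},
\[ \sum_tQ_t=\sum_{j\text{ good}}\ \sum_{\substack{t,v\ni j\\t\ne v}}M_{tv}=O(L^2)\sum_{j\text{ good}}(1+\sigma_j/p). \]
Hence $p^3Z=O(np^2L^3)+\tO(p\mathcal E)$, and \eqref{sumG} follows.

\medskip\noindent\textbf{Step 5: the probability that a test is clean.}
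Let $i\in t$ be good. Let $c_{it}$ be the probability that $t$ is clean, given that $i$ is defective. Then $c_{it}\le q^{w_t-1}\le2/3$.

Put $P_j=\PP(E_{jt})$ for usable $j\in t$, and $P_j=0$ for the other $j\in t$. If $t$ is clean, then its other members are nondefective and none of their events $E_{jt}$ occurs. So Lemma \ref{assoc} gives
\begin{equation}\label{clean}
c_{it}\le q^{w_t-1}\prod_{j\in t\setminus\{i\}}(1-P_j)+\Gamma_t .
\end{equation}

We expand this about the regular design. Write
\[ \beta=\beta_r,\quad s=w(\beta),\quad c=c_r(\beta),\quad g=\e^{-(r-1)\beta},\quad \nu=\frac g{1-g}, \]
so that $g$ and $\nu$ are $\Theta(p)$. For good $j\in t$ we have $h_j/x_t=g\e^{\delta_t-\Delta_j}$ and $(\Delta_j-\delta_t)^2=\tO(\epsilon_j)$. Thus, for usable $j$, \eqref{witness} gives
\[ \ln(1-P_j)\le\ln(1-g)+\nu(\Delta_j-\delta_t)+\tO\big(p(\epsilon_j+\zeta_j)\big). \]
The same holds for every other $j\in t$, because then $\epsilon_j+\zeta_j\ge1/10$ and the main terms are $O(p)$.

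Sum over $j\in t\setminus\{i\}$, and use $w_t=s+w'(\beta)\delta_t+O(\delta_t^2/p)$. The logarithm of the first term on the right of \eqref{clean} is then at most $\ln c+\Lambda_{it}+\tO(e_t)$, where
\[ \Lambda_{it}=\kappa\delta_t+\nu\sum_{j\in t\setminus\{i\}}\Delta_j,\qquad \kappa=w'(\beta)\ln\big(q(1-g)\big)-(s-1)\nu=O(1). \]
Here $\Lambda_{it}=o(1)$, and $\Lambda_{it}^2=\tO(e_t)$ by Cauchy--Schwarz. Exponentiating gives
\[ c_{it}\le c(1+\Lambda_{it})+\tO(e_t)+\Gamma_t . \]
(If the error in the exponent exceeds $1$, this holds simply because $c_{it}\le1$.) The function $\ln(1-y)$ is decreasing and $3$-Lipschitz on $[0,2/3]$, so
\[ \ln\frac{1-c_{it}}{1-c}\ge-\frac c{1-c}\Lambda_{it}-\tO(e_t)-3\Gamma_t . \]
Harris's inequality gives $d_i\ge\prod_{t\ni i}(1-c_{it})$. Using $\e^y\ge1+y$, we conclude that
\begin{equation}\label{di}
d_i\ge D_r(\beta)\Big(1-\sum_{t\ni i}\Big[\frac c{1-c}\Lambda_{it}+\tO(e_t)+3\Gamma_t\Big]\Big).
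\end{equation}

\medskip\noindent\textbf{Step 6: cancelling the first-order terms.}
If a live test $t$ has $n_t$ good items, then
\[ \sum_{i\in t\text{ good}}\Lambda_{it}=\sum_{j\in t\text{ good}}\big(\kappa\delta_t+\nu(n_t-1)\Delta_j\big). \]
We have $\nu|n_t-s|=O(|\delta_t|+\theta_t)$ and $|\Delta_j|\le1$. So replacing $n_t$ by $s$ causes an error of
\[ O\Big(\sum_{j\in t}(\delta_t^2+\Delta_j^2+\theta_t)\Big)=\tO(e_t/p). \]
After this replacement, a good item $j$ contributes, over all its tests,
\[ \big(\kappa+r(s-1)\nu\big)\Delta_j=(\ln c_r)'(\beta)\,\Delta_j . \]
Also
\[ \frac{D_r'(\beta)}r=-D_r(\beta)\frac c{1-c}(\ln c_r)'(\beta). \]
Now sum \eqref{di} over the good items. We use $D_r(\beta)=O(p^\gamma)$ and $w_t\le1/p$, together with \eqref{sume} and \eqref{sumG}, to get
\begin{multline*}
p\sum_{i\text{ good}}d_i\ge p\sum_{i\text{ good}}\Big(D_r(\beta_r)+\frac{D_r'(\beta_r)}r\Delta_i\Big)\\
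-\tO(p^{1+\gamma}\mathcal E)-O\big(p^{3+\gamma}\min\{N_\triangle,nL^3/p\}\big).
\end{multline*}

Add this to \eqref{base}. The terms in $\Delta_i$ cancel, since $G_r'(\beta_r)=0$. Each item then contributes at least $B^*$. The gain $\Omega(p^{1+\gamma/2}\mathcal E/L)$ absorbs the loss $\tO(p^{1+\gamma}\mathcal E)$. Finally, \eqref{Bstar} lets us replace $B^*$ by $B-O(p^3L^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Since $p^3L^2=o(p^{2+\gamma})$, Theorem \ref{lower} gives the lower bound on $\tau(p)$. Theorem \ref{array} gives the upper bound. If $\E T/n\to\tau(p)$, the two theorems together force $p^{3+\gamma}N_\triangle=\Omega(np^{2+\gamma}L)$ for large $n$, which is the claim about triangles. The remaining claims follow from \eqref{BA} and Theorem \ref{main1}.
\end{proof}

\end{document}
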